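\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\sF}{\mathscr F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\bP}{\mathbf P}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varnothing}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{\bf Controllability of Linear Time-Invariant Conditional Mean-Field SDEs: Hautus Criteria and Initial-Time Classification}
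\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We give necessary and sufficient Hautus criteria for exact, approximate, exact null and approximate null controllability of linear mean-field stochastic differential equations with constant coefficients, in a Brownian filtration and with square-integrable controls. No backward structure or rank condition is assumed. The noise is multidimensional, and the equation may contain conditional expectations given arbitrary subsets of its components. At positive initial times the last three properties coincide, and they are decided by one test on positive-semidefinite eigenmatrices for each subset. At time zero no two of the four properties are equivalent, and each is decided by rank conditions involving a matrix pencil. In particular, approximate controllability does not imply exact null controllability. Exactly eight combinations of the properties at zero and positive initial times occur. The criteria follow from an algebraic description of the random initial states that can be steered to zero, exactly or approximately.

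\medskip\noindent{\bf Key words.}
Conditional mean-field SDEs, common noise, Hautus criteria, null controllability, approximate controllability, initial-time dichotomy.

\medskip\noindent{\bf MSC codes.} 93B05, 93E03, 60H10.

\section{Introduction}

Fix a standard $d$-dimensional Brownian motion $W=(W_1,\dots,W_d)$ on a complete probability space, with augmented natural filtration $\mathbb F=\{\sF_s\}_{s\ge0}$. For $\beta\subseteq[d]=\{1,\dots,d\}$, write $\E^\beta$ for the conditional expectation given the paths $W_j$, $j\in\beta$. On $\sF_s$-measurable variables this amounts to conditioning on those paths up to time $s$. Thus $\E^\es=\E$, and $\E^{[d]}$ is the identity. We study the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX(s)&=\sum_{\beta\subseteq[d]}\big[A^\beta\E^\beta X(s)+B^\beta\E^\beta u(s)\big]ds\\
&\quad+\sum_{j=1}^d\sum_{\beta\subseteq[d]}\big[C_j^\beta\E^\beta X(s)+D_j^\beta\E^\beta u(s)\big]dW_j(s),\quad s\in[t,T],\\
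X(t)&=\eta,
\end{aligned}\right.
\end{equation}
with arbitrary constant matrices $A^\beta,C_j^\beta\in\R^{n\times n}$ and $B^\beta,D_j^\beta\in\R^{n\times m}$. Here $0\le t<T<\infty$, $\eta\in L^2_{\sF_t}(\Omega;\R^n)$, and $u$ belongs to the space $L^2_{\mathbb F}(t,T;\R^m)$ of square-integrable progressively measurable processes. The solution is written $X(\cdot\,;t,\eta,u)$.

We say that $\eta$ can be steered \emph{exactly} to $\xi\in L^2_{\sF_T}(\Omega;\R^n)$ if $X(T;t,\eta,u)=\xi$ for some $u$, and \emph{approximately} if $\inf_u\E|X(T;t,\eta,u)-\xi|^2=0$. The system is \emph{exactly controllable} (EC), or \emph{approximately controllable} (AC), on $[t,T]$ if the corresponding property holds for all $\eta$ and $\xi$. Requiring it for all $\eta$ and for $\xi=0$ defines \emph{exact null controllability} (ENC) and \emph{approximate null controllability} (ANC).

\medskip
Keeping only $\beta=\es$ and $\beta=[d]$ in \eqref{sys} gives the usual mean-field equation
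\begin{equation}\label{mf}
dX=[AX+\bar A\E X+Bu+\bar B\E u]ds+\sum_{j=1}^d[C_jX+\bar C_j\E X+D_ju+\bar D_j\E u]dW_j.
\end{equation}
Other choices of $\beta$ describe common noise. They also describe partial information, since a control that sees only $W_j$, $j\in\beta$, is one that enters through $\E^\beta u$. A special case of \eqref{mf}, with $d=1$ and control $(u,z)$, is the backward-structured equation
\begin{equation}\label{bs}
dX=[AX+\bar A\E X+Bu+\bar B\E u+Fz+\bar F\E z]ds+z\,dW.
\end{equation}
Sun, Yuan and Zuo \cite{SYZ} found Hautus criteria for EC of \eqref{bs}, and showed that the criterion for $t=0$ is strictly weaker than the one for $t>0$. In \eqref{bs} the diffusion can be chosen freely. We ask what replaces these criteria, and this dichotomy, when it cannot.

\medskip
The deterministic spectral test is due to Hautus \cite{Hautus}. For SDEs without mean-field terms, Peng \cite{Peng} characterized EC by a rank condition, and Sun \cite{Sun} obtained its Hautus form in terms of positive-semidefinite eigenmatrices. Buckdahn, Quincampoix and Tessitore \cite{BQT} and Goreac \cite{G08} characterized AC through invariant subspaces. L\"u and Wang \cite{LW} recently treated multidimensional noise and diffusion-control matrices of any rank. They proved that AC, ANC and ENC are equivalent, and that EC requires in addition a surjective diffusion-control matrix.

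For mean-field systems, the rank conditions on the diffusion needed for EC were studied by Goreac \cite{G14} and by Goreac, Li and Zhang \cite{GLZ}. In the full-rank case, Yu \cite{Yu} gave Gramian and Kalman criteria, and a Riccati criterion appears in \cite{AGW}. Goreac \cite{G14} also showed that AC and ANC differ for mean-field systems. He characterized ANC by a viability property and gave algebraic conditions that are sufficient in general and necessary for a subclass. Stabilizability of \eqref{mf} with $d=1$ is characterized in \cite{SYZ2}. We know of no earlier necessary and sufficient algebraic test for AC, ANC or ENC that covers all systems \eqref{mf}, even for $d=1$.

\medskip
This paper provides such tests for all four properties of \eqref{sys}. For $\al\subseteq[d]$, put
$$
A_\al=\sum_{\beta\supseteq\al}A^\beta,\quad B_\al=\sum_{\beta\supseteq\al}B^\beta,\quad
C_{\al,j}=\sum_{\beta\supseteq\al}C_j^\beta,\quad D_{\al,j}=\sum_{\beta\supseteq\al}D_j^\beta,
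$$
and stack the last two over $j$ into $C_\al\in\R^{nd\times n}$ and $D_\al\in\R^{nd\times m}$. By M\"obius inversion these matrices can be prescribed freely. For \eqref{mf} we have $A_\es=A+\bar A$ and $A_\al=A$ for $\al\ne\es$, and likewise for the other coefficients. The results are the following.

\medskip
(i) Two finite recursions produce subspaces $R_\al\subseteq N_\al\subseteq\R^n$. An initial state can be steered approximately to zero if and only if each of its Hoeffding components $\eta_\al$ takes values in $N_\al$. It can be steered exactly to zero if and only if each $\eta_\al$ takes values in $R_\al$ (Theorem \ref{states}).

\medskip
(ii) At time zero, each of the four properties is characterized by a rank condition, for all $\lambda\in\C$, on
$$
\begin{pmatrix}A_\es-\lambda I_n&B_\es\\ \Pi C_\es&\Pi D_\es\end{pmatrix},
$$
together with finitely many rank conditions not involving $\lambda$ (Theorem \ref{zero}). The orthogonal projection $\Pi$ has kernel $\prod_jR_{\{j\}}$ in the test for ENC, and kernel $\prod_jN_{\{j\}}$ in the other three.

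\medskip
(iii) At positive initial times, AC, ANC and ENC are equivalent. They hold if and only if an eigenmatrix test, involving only $A_\al,B_\al,C_\al,D_\al$, holds for every $\al$. EC requires in addition that every $D_\al$ have rank $nd$ (Theorem \ref{positive}).

\medskip
(iv) Exactly eight combinations of the four properties at zero and positive initial times are possible. All of them occur for \eqref{mf} with $d=1$ and $n\le2$ (Theorem \ref{regimes}). In particular, the equivalence of AC and ENC in \cite{LW} extends to mean-field systems at positive times, while both implications fail at time zero.

\medskip
Both Hautus criteria of \cite{SYZ} and the classification of \cite{LW} are special cases; see Remarks \ref{rem0}, \ref{rem+} and \ref{remLW}.

Several tools are borrowed. The orthogonal decomposition is that of Hoeffding \cite{Hoeffding}. The spaces $N_\al$ and $R_\al$ are modeled on the strongly reachable and controllable weakly unobservable subspaces of geometric control \cite{TSH}. Without mean-field terms, $N_\al^\perp$ is the obstruction space of \cite{G08,LW}. The role of $R_\al$ resembles that of the maximal stabilizable subspace in \cite{SYZ2}. The iteration over shrinking intervals follows \cite{LR,Miller}. Such an iteration is also used in \cite{LW}, with feedbacks obtained by a semialgebraic argument, whereas we use a direct interpolation estimate. The eigenmatrix argument adapts \cite{Sun} and \cite[Lemma 10]{LW}.

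\medskip
Section \ref{s2} describes the null-controllable states. Sections \ref{s3} and \ref{s4} contain the criteria at zero and positive initial times. Section \ref{s5} lists the possible combinations and gives examples.

\section{Null-Controllable States at an Arbitrary Initial Time}\label{s2}

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and set $\|\varphi\|_{a,b}^2=\int_a^b\|\varphi(s)\|^2ds$. The orthogonal projection onto a subspace $Z$ of a Euclidean space is $P_Z$. For $g=(g_1,\dots,g_d)$ with values in $\R^{nd}$, $g\,dW$ means $\sum_jg_jdW_j$. Constants $K$ depend only on the coefficients, and constants $K_T$ may also depend on the time interval. Both may change between occurrences.

\subsection{Orthogonal decomposition and duality}

Let $e_j=\E^{[d]\setminus\{j\}}$. By independence and Fubini's theorem, the $e_j$ are commuting orthogonal projections on every $L^2_{\sF_s}$, and $\E^\beta=\prod_{j\notin\beta}e_j$. Hence
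$$
Q_\al=\prod_{j\in\al}(1-e_j)\prod_{j\notin\al}e_j,\qquad\al\subseteq[d],
$$
are mutually orthogonal projections with sum $1$, and $\E^\beta=\sum_{\al\subseteq\beta}Q_\al$. They act on $L^2_{\mathbb F}$ by density of the elementary processes. We call $\varphi_\al=Q_\al\varphi$ the \emph{Hoeffding components} of $\varphi$. An $\sF_0$-measurable variable has only the component $\al=\es$. For $s>0$ every component is present, because
\begin{equation}\label{theta}
\theta_\al(s)=\prod_{j\in\al}\frac{W_j(s)}{\sqrt s}\quad\text{satisfies}\quad Q_\al\theta_\al(s)=\theta_\al(s),\quad\|\theta_\al(s)\|=1.
\end{equation}

A \emph{family} is a collection indexed by the subsets of $[d]$. A family of matrices $(M_\al)$ defines the operator $\mathbf M=\sum_\al M_\al Q_\al$, whose adjoint is $\mathbf M^*=\sum_\al M_\al^\top Q_\al$. In this notation \eqref{sys} reads
$$
dX=(\mathbf AX+\mathbf Bu)ds+(\mathbf CX+\mathbf Du)dW.
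$$
For a family $S=(S_\al)$ of subspaces of $\R^n$, put
$$
S_\al^+=S_{\al\cup\{1\}}\times\dots\times S_{\al\cup\{d\}}\subseteq\R^{nd},\qquad \bP_S=\sum_\al P_{S_\al}Q_\al .
$$
A random vector $\varphi$ \emph{lies in} $S$ if $\varphi_\al\in S_\al$ a.s.\ for all $\al$. The same notation and terminology apply to $S^+$. Inclusions and orthogonal complements of families are taken componentwise. We call $S$ \emph{full} if $S_\al=\R^n$ for all $\al$.

\begin{lemma}\label{comm}
Let $dY=f\,ds+g\,dW$ on $[t,T]$, with $Y(t)\in L^2_{\sF_t}$ and $f,g\in L^2_{\mathbb F}$. Then
$$
d(\bP_SY)=\bP_Sf\,ds+(\bP_{S^+}g)\,dW.
$$
In particular, $Y(s)$ lies in $S$ for all $s$ if and only if $Y(t)$ lies in $S$ and, for a.e.\ $s$, $f(s)$ lies in $S$ and $g(s)$ lies in $S^+$.
\end{lemma}

\begin{proof}
Let $\varphi\in L^2_{\sF_a}$ satisfy $Q_\al\varphi=\varphi$, and let $\Delta=W_j(b)-W_j(a)$ with $b>a$. Then $e_j(\varphi\Delta)=0$, and $e_i(\varphi\Delta)=(e_i\varphi)\Delta$ for $i\ne j$. So $\varphi\Delta$ is in the range of $Q_{\al\cup\{j\}}$. By linearity and It\^o's isometry, so is $\int_t^s(g_j)_\al\,dW_j$. Since the $Q_\al$ commute with time integrals, the formula follows by summing over $\al$ and $j$. For the last assertion, apply the formula to $S^\perp$ and use uniqueness of the semimartingale decomposition.
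\end{proof}

For $\zeta\in L^2_{\sF_T}(\Omega;\R^n)$, the adjoint equation and its observation are
\begin{equation}\label{adj}
dp=-(\mathbf A^*p+\mathbf C^*q)ds+q\,dW,\quad p(T)=\zeta,\qquad \cO=\mathbf B^*p+\mathbf D^*q.
\end{equation}
The operators involved are bounded on $L^2_{\sF_s}$ uniformly in $s$. The usual contraction arguments therefore give unique square-integrable adapted solutions of \eqref{sys} and \eqref{adj}, and
\begin{equation}\label{bsde}
\sup_{a\le s\le b}\|p(s)\|+\|q\|_{a,b}\le K\|p(b)\|\qquad\text{if }[a,b]\subseteq[t,T],\ b-a\le1.
\end{equation}
It\^o's formula yields
$$
\E\langle X(T),\zeta\rangle=\E\langle\eta,p(t)\rangle+\E\int_t^T\langle u,\cO\rangle ds.
$$
Thus $\zeta\mapsto\cO$ is the adjoint of $u\mapsto X(T;t,0,u)$, and $\zeta\mapsto p(t)$ is the adjoint of $\eta\mapsto X(T;t,\eta,0)$.

Recall Douglas's lemma \cite{Douglas}: for bounded Hilbert space operators with a common target, $\im G_1\subseteq\im G_2$ if and only if $\|G_1^*\zeta\|\le c\|G_2^*\zeta\|$ for some $c$ and all $\zeta$, and then $G_1=G_2G$ with $\|G\|\le c$. Together with $\overline{\im G_2}=(\ker G_2^*)^\perp$, it gives the following facts.
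\begin{enumerate}[(D1)]
\item $\eta$ can be steered approximately to zero if and only if $\E\langle\eta,p(t)\rangle=0$ whenever $\cO=0$.
\item AC holds if and only if $\cO=0$ implies $\zeta=0$.
\item ENC holds if and only if $\|p(t)\|\le c\|\cO\|_{t,T}$ for some $c$ and all $\zeta$. In that case every $\eta$ has a null control with $\|u\|_{t,T}\le c\|\eta\|$.
\item EC holds if and only if $\|\zeta\|\le c\|\cO\|_{t,T}$ for some $c$ and all $\zeta$.
\end{enumerate}

\subsection{Two families of subspaces}

By Lemma \ref{comm}, if a trajectory lies in $S$ at all times, then $(X_\al,u_\al)$ belongs almost everywhere to
$$
\Gamma_\al(S)=\{(x,u)\in S_\al\times\R^m:\ A_\al x+B_\al u\in S_\al,\ C_\al x+D_\al u\in S_\al^+\}.
$$
Call a family $Z$ of subspaces \emph{$S$-closed} if, for every $\al$,
$$
(x,u)\in\Gamma_\al(S),\quad x\in Z_\al,\quad C_\al x+D_\al u\in Z_\al^+\quad\Longrightarrow\quad A_\al x+B_\al u\in Z_\al.
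$$
Starting from $N^0_\al(S)=\{0\}$, define
\begin{equation}\label{rec}
N^{k+1}_\al(S)=\{A_\al x+B_\al u:\ (x,u)\in\Gamma_\al(S),\ x\in N^k_\al(S),\ C_\al x+D_\al u\in N^k(S)^+_\al\}.
\end{equation}
By induction these families increase with $k$ and are contained in every $S$-closed family. Their limit $N(S)\subseteq S$ is therefore the smallest $S$-closed family.

The recursion at $\al$ involves only indices containing $\al$. Once the components at the strictly larger indices are stationary, the component at $\al$ becomes stationary within $n$ more steps. Hence $N(S)=N^{n(d+1)}(S)$. When $S$ is full, the constraint $(x,u)\in\Gamma_\al(S)$ is void. We then say \emph{closed} for $S$-closed, write $N^k$ and $N$ for $N^k(S)$ and $N(S)$, and set $V=N^\perp$.

Next define
$$
\cT(S)_\al=N_\al(S)\cap\{x:\ (x,u)\in\Gamma_\al(S)\text{ for some }u\}.
$$
The map $\cT$ is monotone and $\cT(S)\subseteq S$. Its iterates, started at the full family, decrease and become stationary within $n2^d$ steps. Their limit $R$ is the largest family with $\cT(R)=R$. The first iterate is $N$, so $R\subseteq N$. Moreover,
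\begin{equation}\label{fix}
N(R)=R,\qquad\text{and every }x\in R_\al\text{ admits }u\text{ with }(x,u)\in\Gamma_\al(R).
\end{equation}

We will need the dual form of closedness.

\begin{lemma}\label{gain}
Fix $\al$, and let the subspaces $Z\subseteq\R^n$ and $E\subseteq\R^{nd}$ satisfy
\begin{equation}\label{ZE}
x\in Z,\quad u\in\R^m,\quad C_\al x+D_\al u\in E\quad\Longrightarrow\quad A_\al x+B_\al u\in Z.
\end{equation}
Then there is $\Lambda\in\R^{nd\times n}$ such that, for all $y\in Z^\perp$,
$$
\Lambda y\in E^\perp,\qquad(B_\al^\top+D_\al^\top\Lambda)y=0,\qquad(A_\al^\top+C_\al^\top\Lambda)y\in Z^\perp.
$$
\end{lemma}

\begin{proof}
Let $y\in Z^\perp$. On $Z\times\R^m$, the functional $\langle y,A_\al x+B_\al u\rangle$ vanishes wherever $P_{E^\perp}(C_\al x+D_\al u)$ does. It therefore equals $-\langle h,C_\al x+D_\al u\rangle$ for some $h\in E^\perp$. Set $\Lambda y=h$ on a basis of $Z^\perp$ and extend linearly.
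\end{proof}

The matrix obtained for $Z=N_\al$ and $E=N_\al^+$ is denoted by $\Lambda_\al$. The next lemma shows which part of the state no control can remove.

\begin{lemma}\label{obst}
If a solution of \eqref{sys} lies in $S$ at all times, then
$$
\|\bP_{N(S)^\perp}X(s)\|\le K_T\|X(T)\|,\qquad s\in[t,T],
$$
where the constant may depend on $S$ but not on $\eta$ or $u$.
\end{lemma}

\begin{proof}
Put $Z=N(S)^\perp$. Since $N(S)$ is $S$-closed, the linear map $P_{Z_\al}(A_\al x+B_\al u)$ on $\Gamma_\al(S)$ vanishes wherever $P_{Z_\al}x$ and $P_{Z_\al^+}(C_\al x+D_\al u)$ both do. Hence, for some $c$,
$$
|P_{Z_\al}(A_\al x+B_\al u)|^2\le c\big(|P_{Z_\al}x|^2+|P_{Z^+_\al}(C_\al x+D_\al u)|^2\big)\quad\text{on }\Gamma_\al(S).
$$
By Lemma \ref{comm}, $Y=\bP_ZX$ satisfies $dY=f\,ds+g\,dW$ with $\|f\|^2\le c(\|Y\|^2+\|g\|^2)$. It\^o's formula and Young's inequality give
$$
\|Y(s)\|^2+\|g\|_{s,T}^2=\|Y(T)\|^2-2\E\int_s^T\langle Y,f\rangle dr\le\|X(T)\|^2+(c+1)\|Y\|^2_{s,T}+\|g\|^2_{s,T}.
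$$
Gronwall's inequality finishes the proof.
\end{proof}

\subsection{An interpolation estimate and its consequences}

The following estimate is the main analytic step. It recovers the part of the adjoint state in $N$ from the observation, one stage of \eqref{rec} at a time. Set $\gamma=3^{n(d+1)}-1$; we do not try to optimize this exponent.

\begin{lemma}\label{interp}
If $(p,q)$ solves \eqref{adj}, $0<\eps\le1$ and $[s,s+\eps]\subseteq[t,T]$, then
$$
\|\bP_Np(s)\|\le K\big(\eps^{-\gamma}\|\cO\|_{s,s+\eps}+\eps\|p(s+\eps)\|\big).
$$
In particular, if $\cO=0$, then $p(s)$ lies in $V$ for all $s\in[t,T]$.
\end{lemma}

\begin{proof}
Write $\bP_k=\bP_{N^k}$, $\bP_k^+=\bP_{(N^k)^+}$ and $\gamma_k=3^k-1$. We prove by induction on $k$ that, for all admissible $s$ and $\eps$,
\begin{equation}\label{ind}
\|\bP_kp(s)\|\le K\big(\eps^{-\gamma_k}\|\cO\|_{s,s+\eps}+\eps\|p(s+\eps)\|\big).
\end{equation}
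The case $k=0$ is trivial, and $k=n(d+1)$ is the assertion. Assume \eqref{ind} for $k$. Fix $s,\eps$ and put
$$
\delta=\eps^2/2,\qquad \sigma=\|\cO\|_{s,s+\eps},\qquad\mu=\|p(s+\eps)\|,\qquad\rho=\sup_{s\le r\le s+\delta}\|\bP_kp(r)\|.
$$
Let $b=\mathbf A^*p+\mathbf C^*q$. By \eqref{bsde}, $\|b\|_{s,s+\eps}\le K\mu$.

For $r\in[s,s+\delta]$, the interval $[r,r+\eps^3/2]$ is contained in $[s,s+\eps]$. Applying \eqref{ind} on it and using \eqref{bsde}, we get
\begin{equation}\label{rho}
\rho\le K(\eps^{-3\gamma_k}\sigma+\eps^3\mu).
\end{equation}
By Lemma \ref{comm} and It\^o's formula for $|\bP_kp|^2$,
$$
\|\bP_k^+q\|^2_{s,s+\delta}\le\rho^2+2\rho\int_s^{s+\delta}\|b\|dr\le\rho^2+K\delta^{1/2}\rho\mu .
$$
Since $\delta^{1/2}\rho\mu=(\delta^{-1/2}\rho)(\delta\mu)$ and $\delta\le1$, it follows that
\begin{equation}\label{q}
\|\bP_k^+q\|_{s,s+\delta}\le K(\delta^{-1/2}\rho+\delta\mu).
\end{equation}

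Choose preimages in \eqref{rec} for a basis of $N_\al^{k+1}$, and extend by zero on its orthogonal complement. This gives $\Phi_\al\in\R^{n\times n}$ and $\Psi_\al\in\R^{m\times n}$ such that, with $\Xi_\al=C_\al\Phi_\al+D_\al\Psi_\al$,
$$
A_\al\Phi_\al+B_\al\Psi_\al=P_{N_\al^{k+1}},\qquad\im\Phi_\al\subseteq N^k_\al,\qquad\im\Xi_\al\subseteq(N^k)^+_\al.
$$
Transposing these relations gives
$$
\mathbf\Phi^*b=\bP_{k+1}p+\mathbf\Xi^*q-\mathbf\Psi^*\cO,\qquad\mathbf\Phi^*=\mathbf\Phi^*\bP_k,\qquad\mathbf\Xi^*=\mathbf\Xi^*\bP_k^+ .
$$
Let $\E_s=\E[\,\cdot\,|\sF_s]$. By the proof of Lemma \ref{comm}, each $Q_\al$ maps a stochastic integral over an interval to another one over the same interval. Hence
$$
\E_s\int_s^{s+\delta}\bP_{k+1}p\,dr=\mathbf\Phi^*p(s)-\E_s\mathbf\Phi^*p(s+\delta)-\E_s\int_s^{s+\delta}(\mathbf\Xi^*q-\mathbf\Psi^*\cO)dr,
$$
and, for $r\in[s,s+\delta]$,
$$
\|\E_s\bP_{k+1}p(r)-\bP_{k+1}p(s)\|\le\int_s^r\|b(r')\|dr'\le K\delta^{1/2}\mu.
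$$
These two relations imply
$$
\delta\|\bP_{k+1}p(s)\|\le K\big(\rho+\delta^{1/2}\|\bP_k^+q\|_{s,s+\delta}+\delta^{1/2}\sigma+\delta^{3/2}\mu\big).
$$
Inserting \eqref{q} and then \eqref{rho}, we obtain
$$
\|\bP_{k+1}p(s)\|\le K(\delta^{-1}\rho+\delta^{-1/2}\sigma+\delta^{1/2}\mu)\le K(\eps^{-3\gamma_k-2}\sigma+\eps\mu).
$$
As $3\gamma_k+2=\gamma_{k+1}$, the induction is complete.

If $\cO=0$, letting $\eps\to0$ gives $\bP_Np(s)=0$ for $s<T$. The case $s=T$ follows by mean-square continuity.
\end{proof}

\begin{proposition}\label{obs}
Suppose that $N$ is full, and let $\tau=\min\{1,T-t\}$. Then every solution of \eqref{adj} satisfies
$$
\|p(t)\|\le K\tau^{-\gamma}\|\cO\|_{t,T}.
$$
\end{proposition}

\begin{proof}
Let $\eps_i=2^{-i-1}\tau$, $s_0=t$, $s_{i+1}=s_i+\eps_i$ and $a_i=\|p(s_i)\|$. With the constant $K_0$ of Lemma \ref{interp},
$$
a_i\le K_0\eps_i^{-\gamma}\|\cO\|_{t,T}+K_0\eps_ia_{i+1}.
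$$
Put $c_i=K_0^i2^{-i(i+1)/2}$, so that $\prod_{l<i}(K_0\eps_l)\le c_i$. Iteration gives
$$
a_0\le K_0\tau^{-\gamma}\|\cO\|_{t,T}\sum_{i<k}2^{\gamma(i+1)}c_i+c_ka_k.
$$
The series converges, $c_k\to0$, and $(a_k)$ is bounded. Let $k\to\infty$.
\end{proof}

We can now describe the null-controllable states without assuming any controllability of the system.

\begin{theorem}\label{states}
Let $0\le t<T<\infty$, $\tau=\min\{1,T-t\}$ and $\eta\in L^2_{\sF_t}(\Omega;\R^n)$.
\begin{enumerate}[\rm(i)]
\item $\eta$ can be steered approximately to zero on $[t,T]$ if and only if it lies in $N$.
\item $\eta$ can be steered exactly to zero on $[t,T]$ if and only if it lies in $R$. In that case there is a null control with $\|u\|_{t,T}\le K\tau^{-\gamma}\|\eta\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity is Lemma \ref{obst} with $S$ full. Sufficiency follows from (D1) and the last assertion of Lemma \ref{interp}.

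\medskip
(ii) Let $X(T)=0$, and suppose that $X$ lies in a family $S$ at all times. By Lemma \ref{obst}, it lies in $N(S)$. Also $(X_\al,u_\al)\in\Gamma_\al(S)$ almost everywhere. So $X(s)$ lies in $\cT(S)$ for a.e.\ $s$, and by continuity for all $s$. Starting with the full family and iterating, we find that $\eta$ lies in $R$.

For the converse, use \eqref{fix} to choose $\Theta_\al\in\R^{m\times n}$ with $(x,\Theta_\al x)\in\Gamma_\al(R)$ for all $x\in R_\al$. With $U_\al=\{w:(0,w)\in\Gamma_\al(R)\}$, we have
\begin{equation}\label{param}
\Gamma_\al(R)=\{(x,\Theta_\al x+w):\ x\in R_\al,\ w\in U_\al\}.
\end{equation}
Consider the auxiliary system of the form \eqref{sys} with control $(w,v)\in\R^m\times\R^n$ and coefficients
\begin{align*}
\widetilde A_\al&=(A_\al+B_\al\Theta_\al)P_{R_\al},&\widetilde B_\al&=(B_\al P_{U_\al},\,P_{R_\al^\perp}),\\
\widetilde C_\al&=(C_\al+D_\al\Theta_\al)P_{R_\al},&\widetilde D_\al&=(D_\al P_{U_\al},\,0).
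\end{align*}
Let $\widetilde N$ be its smallest closed family. Taking $x=0$ and $w=0$ in the definition of closedness gives $R^\perp\subseteq\widetilde N$. Taking $v=0$ and using \eqref{param} shows that $\widetilde N$ is $R$-closed for the original system, so $R=N(R)\subseteq\widetilde N$. Thus $\widetilde N$ is full.

By Proposition \ref{obs} and (D3), a control $(w,v)$ of norm at most $K\tau^{-\gamma}\|\eta\|$ steers the auxiliary state $\widetilde X$ from $\eta$ to zero on $[t,t+\tau]$. Put
$$
X=\bP_R\widetilde X,\qquad u=\mathbf\Theta X+\bP_Uw.
$$
Then $(X_\al,u_\al)\in\Gamma_\al(R)$, and
$$
d\widetilde X=(\mathbf AX+\mathbf Bu+\bP_{R^\perp}v)ds+(\mathbf CX+\mathbf Du)dW.
$$
Applying $\bP_R$ and Lemma \ref{comm}, we see that $X$ solves the original equation with control $u$. If $\eta$ lies in $R$, then $X(t)=\eta$ and $X(t+\tau)=0$. Extend $u$ by zero to $[t,T]$. The bound on $u$ follows from the bound on $(w,v)$ and the standard estimate for $\widetilde X$.
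\end{proof}

Exact controllability reduces, at every initial time, to the weakest of the four properties and the condition
\begin{equation}\label{rank}
\rank D_\al=nd\qquad\text{for all }\al\subseteq[d].
\end{equation}

\begin{proposition}\label{EC}
System \eqref{sys} is EC on $[t,T]$ if and only if it is ANC on $[t,T]$ and \eqref{rank} holds.
\end{proposition}

\begin{proof}
Assume EC. Then ANC is clear. Suppose that $D_\al^\top h=0$ with $|h|=1$. For small $\eps>0$, set $(p,q)=0$ on $[t,T-\eps]$. On $(T-\eps,T]$, set $q=\eps^{-1/2}\theta_\al(T-\eps)h$ and solve the equation for $p$ in \eqref{adj} forward. This gives a solution of \eqref{adj} with $\zeta=p(T)$ and $\sup_s\|p(s)\|\le K$. The stochastic integral has norm $1$ and the drift integral has norm at most $K\sqrt\eps$, so $\|\zeta\|\ge1-K\sqrt\eps$. But $\cO=\mathbf B^*p$, so $\|\cO\|_{t,T}\le K\sqrt\eps$. This contradicts (D4).

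Conversely, assume ANC and \eqref{rank}. For $x\in N_\al$, choose $u$ with $C_\al x+D_\al u=0$. Since $N$ is closed, $(x,u)\in\Gamma_\al(N)$. Every pair used in the recursion for $N$ also belongs to $\Gamma_\al(N)$, so $N(N)=N$. Hence $\cT(N)=N$ and $R=N$. Theorem \ref{states} now gives ENC.

Each $D_\al^\top$ is injective, so $\|q\|\le K(\|p\|+\|\cO\|)$. A forward Gronwall estimate for \eqref{adj}, followed by (D3), yields
$$
\|\zeta\|\le K_T\big(\|p(t)\|+\|\cO\|_{t,T}\big)\le K_T\|\cO\|_{t,T}.
$$
By (D4), the system is EC.
\end{proof}

\section{Controllability at the Zero Initial Time}\label{s3}

\subsection{Subspace characterizations}

Initial states at time zero are deterministic. Theorem \ref{states} therefore gives, on every $[0,T]$,
\begin{equation}\label{t0}
\text{ANC}\iff N_\es=\R^n,\qquad\text{ENC}\iff R_\es=\R^n.
\end{equation}
Approximate controllability needs a further condition, because an unobserved adjoint solution may start at zero and become nonzero later.

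\begin{proposition}\label{AC}
System \eqref{sys} is AC on $[0,T]$ if and only if $N_\es=\R^n$ and, for every $\al\subseteq[d]$,
\begin{equation}\label{span}
C_\al N_\al+\im D_\al+N_\al^+=\R^{nd}.
\end{equation}
\end{proposition}

\begin{proof}
By taking orthogonal complements, \eqref{span} says that the map
\begin{equation}\label{inj}
V_\al^+\ni h\longmapsto(D_\al^\top h,\ P_{N_\al}C_\al^\top h)
\end{equation}
is injective.

Assume the stated conditions and let $\cO=0$. By Lemmas \ref{interp} and \ref{comm}, $p$ and $\mathbf A^*p+\mathbf C^*q$ lie in $V$, and $q$ lies in $V^+$. The map \eqref{inj} thus sends $q_\al$ to $-(B_\al^\top p_\al,P_{N_\al}A_\al^\top p_\al)$. It follows that $\|q(s)\|\le K\|p(s)\|$ for a.e.\ $s$. Moreover $p(0)$ is deterministic, so $p(0)\in V_\es=\{0\}$. Gronwall's inequality gives $p=0$, and (D2) gives AC.

Conversely, AC implies $N_\es=\R^n$ by \eqref{t0}. Suppose that $h\ne0$ is in the kernel of \eqref{inj} for some $\al$. With the matrices $\Lambda_\beta$ of Lemma \ref{gain}, solve the forward equation
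$$
dp=-(\mathbf A^*\bP_Vp+\mathbf C^*q)ds+q\,dW,\qquad q=\mathbf\Lambda\bP_Vp+\theta_\al h,\qquad p(0)=0.
$$
Its drift lies in $V$ and its diffusion lies in $V^+$. Hence $p=\bP_Vp$ by Lemma \ref{comm}, and $(p,q)$ solves \eqref{adj} with $\zeta=p(T)$ and $\cO=0$. By (D2), $\zeta=0$. Uniqueness for \eqref{adj} gives $p=0$ and $q=0$, so $\theta_\al h=0$, a contradiction.
\end{proof}

\subsection{Hautus criteria}

For a family $S$, let $\Pi_S$ be the orthogonal projection of $\R^{nd}$ with kernel $S_\es^+=S_{\{1\}}\times\dots\times S_{\{d\}}$, and set
$$
M_S(\lambda)=\begin{pmatrix}A_\es-\lambda I_n&B_\es\\ \Pi_SC_\es&\Pi_SD_\es\end{pmatrix},\qquad\lambda\in\C.
$$
The projections $\Pi_N$ and $\Pi_R$ depend only on the coefficients with $\al\ne\es$. For system \eqref{mf} these coefficients do not vary with $\al$, and neither do $N_\al$ and $R_\al$. The two projections are then determined by just two subspaces of $\R^n$, computed from $A,B,C_j,D_j$.

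\begin{lemma}\label{pencil}
For any family $S$, the following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item The only subspace $Z$ satisfying \eqref{ZE} with $\al=\es$ and $E=S_\es^+$ is $\R^n$.
\item For all $\lambda\in\C$, $y\in\C^n$ and $h\in\C^{nd}$,
$$
A_\es^\top y+C_\es^\top\Pi_Sh=\lambda y,\quad B_\es^\top y+D_\es^\top\Pi_Sh=0\quad\Longrightarrow\quad y=0.
$$
\item $\rank M_S(\lambda)=n+\rank\Pi_S(C_\es,D_\es)$ for all $\lambda\in\C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both (ii) and (iii) say that the first $n$ rows of $M_S(\lambda)$ are linearly independent modulo the remaining rows.

If a proper subspace $Z$ satisfies \eqref{ZE}, take $\Lambda$ from Lemma \ref{gain}. An eigenvector $y$ of $A_\es^\top+C_\es^\top\Lambda$ in the complexification of $Z^\perp$, together with $h=\Lambda y$, violates (ii).

Conversely, if $(\lambda,y,h)$ violates (ii), then
$$
y^\top(A_\es x+B_\es u)=\lambda y^\top x-h^\top\Pi_S(C_\es x+D_\es u).
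$$
So the proper subspace $Z=\{x\in\R^n:y^\top x=0\}$ satisfies \eqref{ZE}.
\end{proof}

\begin{theorem}\label{zero}
Let $T>0$, and consider system \eqref{sys} on $[0,T]$.
\begin{enumerate}[\rm(i)]
\item It is ANC if and only if
$$\rank M_N(\lambda)=n+\rank\Pi_N(C_\es,D_\es),\qquad\forall\lambda\in\C.$$
\item It is ENC if and only if $\rank\Pi_R(C_\es,D_\es)=\rank\Pi_RD_\es$ and
$$\rank M_R(\lambda)=n+\rank\Pi_RD_\es,\qquad\forall\lambda\in\C.$$
\item It is AC if and only if \eqref{span} holds for every $\al\ne\es$ and
\begin{equation}\label{fullrow}
\rank M_N(\lambda)=n+\rank\Pi_N,\qquad\forall\lambda\in\C.
\end{equation}
\item It is EC if and only if \eqref{rank} and \eqref{fullrow} hold.
\end{enumerate}
In particular, none of these properties depends on $T$.
\end{theorem}

\begin{proof}
(i) The subspace $N_\es$ satisfies \eqref{ZE} with $\al=\es$ and $E=N_\es^+$. Replacing $N_\es$ by any other such subspace $Z$ leaves the family closed, so $N_\es\subseteq Z$. Now apply \eqref{t0} and Lemma \ref{pencil}.

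\medskip
(ii) The first rank condition says that
\begin{equation}\label{viab}
\text{every }x\in\R^n\text{ admits }u\text{ with }C_\es x+D_\es u\in R_\es^+.
\end{equation}
Given this, the second is equivalent to Lemma \ref{pencil}(i) for $S=R$.

Suppose that $R_\es=\R^n$. Then \eqref{viab} follows from \eqref{fix}. If $Z$ satisfies \eqref{ZE} with $\al=\es$ and $E=R_\es^+$, replacing $R_\es$ by $Z$ produces an $R$-closed family. Hence $Z\supseteq N_\es(R)=\R^n$.

Conversely, assume both conditions. Define $S_\es=\R^n$ and $S_\al=R_\al$ for $\al\ne\es$. The constructions at nonempty indices do not involve the index $\es$, so $\cT(S)_\al=N_\al(S)=R_\al$ for $\al\ne\es$. Furthermore,
$$\Gamma_\es(S)=\{(x,u):C_\es x+D_\es u\in R_\es^+\}.$$
Thus $N_\es(S)$ satisfies \eqref{ZE} with $E=R_\es^+$, and so equals $\R^n$. With \eqref{viab}, this gives $\cT(S)=S$. By maximality of $R$, we have $R_\es=\R^n$. In both directions, \eqref{t0} completes the argument.

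\medskip
(iii) We always have
$$
\rank M_N(\lambda)\le n+\rank\Pi_N(C_\es,D_\es)\le n+\rank\Pi_N.
$$
By (i), the first inequality is an equality for all $\lambda$ exactly when $N_\es=\R^n$. In that case, equality in the second is \eqref{span} for $\al=\es$. Apply Proposition \ref{AC}.

\medskip
(iv) Under \eqref{rank}, $\rank\Pi_N(C_\es,D_\es)=\rank\Pi_N$. Apply (i) and Proposition \ref{EC}.
\end{proof}

\begin{remark}\label{rem0}
For \eqref{bs} we have $C_\al=0$ and $D_\al=(0,I_n)$, so \eqref{rank} holds. The space $N_{\{1\}}$ is the smallest subspace that contains $\im B$ and is invariant under $A$ and $F$. Lemma \ref{pencil}(ii) for $S=N$ then excludes eigenvectors $y$ of $(A+\bar A)^\top$ with $(B+\bar B)^\top y=0$ and $(F+\bar F)^\top y\perp N_{\{1\}}$. This is the zero-time criterion of \cite{SYZ}.
\end{remark}

\section{Controllability at Positive Initial Times}\label{s4}

At a positive time every Hoeffding component of the initial state is free. The criterion then splits into separate tests, one for each $\al$, and these can be stated without computing $N$.

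For $\al\subseteq[d]$ and $L=(L_j)_{j\in\al}$ with $L_j\in\R^{n\times n}$, put
$$
A_\al^L=A_\al+\sum_{j\in\al}L_jC_{\al,j},\qquad B_\al^L=B_\al+\sum_{j\in\al}L_jD_{\al,j},
$$
and define, on real symmetric $n\times n$ matrices,
$$
\cL_\al^L(H)=-HA_\al^L-(A_\al^L)^\top H+\sum_{j\in\al}L_j^\top HL_j.
$$
The test is the following.
\begin{quote}
$(\mathrm H_\al)$\quad For every $L$ and every nonzero positive-semidefinite eigenmatrix $H$ of $\cL_\al^L$, one has $(B_\al^L)^\top H\ne0$.
\end{quote}
The matrices $L_j$ parametrize the ways of expressing part of the drift through the diffusion:
\begin{equation}\label{rewrite}
A_\al x+B_\al u=A_\al^Lx+B_\al^Lu-\sum_{j\in\al}L_j(C_{\al,j}x+D_{\al,j}u).
\end{equation}

\begin{lemma}\label{eig}
The family $N$ is full if and only if $(\mathrm H_\al)$ holds for every $\al\subseteq[d]$.
\end{lemma}

\begin{proof}
Suppose that $H\ge0$, $H\ne0$, $\cL_\al^L(H)=\lambda H$ and $(B_\al^L)^\top H=0$. For $x\in\ker H$,
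$$
0=x^\top\cL_\al^L(H)x=\sum_{j\in\al}|H^{1/2}L_jx|^2,
$$
so $L_jx\in\ker H$. The identity $\cL_\al^L(H)x=0$ then gives $A_\al^Lx\in\ker H$. Also $\im B_\al^L\subseteq\ker H$. By \eqref{rewrite}, the family equal to $\ker H$ at $\al$ and to $\R^n$ elsewhere is closed. Hence $N_\al\subseteq\ker H\ne\R^n$.

Conversely, suppose that $N$ is not full, and choose $\al$ maximal under inclusion with $V_\al\ne\{0\}$. Let $\Lambda_{\al,1},\dots,\Lambda_{\al,d}$ be the $n\times n$ blocks of $\Lambda_\al$. The $j$th block maps $V_\al$ into $V_{\al\cup\{j\}}$, which is $\{0\}$ for $j\notin\al$. Put $L_j=\Lambda_{\al,j}^\top$ for $j\in\al$. By Lemma \ref{gain}, $V_\al$ is invariant under $(A_\al^L)^\top$ and all $L_j^\top$, and is annihilated by $(B_\al^L)^\top$.

The closed convex cone $\mathcal K=\{H\ge0:\im H\subseteq V_\al\}$ is therefore preserved by the maps
$$
H\mapsto e^{-s(A_\al^L)^\top}He^{-sA_\al^L}\quad\text{and}\quad H\mapsto\sum_{j\in\al}L_j^\top HL_j.
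$$
By the Lie product formula, it is preserved by $e^{s\cL_\al^L}$ for $s\ge0$. For large $\mu$ it is then preserved by the injective map
$$G=(\mu-\cL_\al^L)^{-1}=\int_0^\infty e^{-\mu s}e^{s\cL_\al^L}ds.$$
Brouwer's theorem gives a fixed point of $H\mapsto G(H)/\operatorname{tr}G(H)$ in $\{H\in\mathcal K:\operatorname{tr}H=1\}$. This fixed point is an eigenmatrix of $\cL_\al^L$ with $(B_\al^L)^\top H=0$, so $(\mathrm H_\al)$ fails.
\end{proof}

\begin{theorem}\label{positive}
Let $0<t<T<\infty$. The following statements are equivalent.
\begin{enumerate}[\rm(i)]
\item System \eqref{sys} is ANC on $[t,T]$.
\item System \eqref{sys} is AC on $[t,T]$.
\item System \eqref{sys} is ENC on $[t,T]$.
\item $N_\al=\R^n$ for every $\al\subseteq[d]$.
\item $(\mathrm H_\al)$ holds for every $\al\subseteq[d]$.
\end{enumerate}
The system is EC on $[t,T]$ if and only if these statements and \eqref{rank} hold. None of the properties depends on the choice of $0<t<T$.
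\end{theorem}

\begin{proof}
Each of (ii) and (iii) implies (i). If (i) holds, Theorem \ref{states}(i), applied to $\eta=\theta_\al(t)x$ for all $\al$ and $x\in\R^n$, gives (iv). If (iv) holds, then (ii) follows from Lemma \ref{interp} and (D2), and (iii) follows from Proposition \ref{obs} and (D3). Lemma \ref{eig} gives the equivalence of (iv) and (v). The assertion on EC is Proposition \ref{EC}.
\end{proof}

When the equation contains a single conditional mean, two tests suffice.

\begin{corollary}
Suppose that \eqref{sys} contains only the identity $\E^{[d]}$ and one operator $\E^\beta$. Then the statements {\rm(i)--(v)} of Theorem \ref{positive} hold if and only if $(\mathrm H_\beta)$ and $(\mathrm H_{[d]})$ hold. For system \eqref{mf}, this means that the pair $[A+\bar A,B+\bar B]$ is controllable and that $A,B,C_j,D_j$ satisfy $(\mathrm H_{[d]})$.
\end{corollary}

\begin{proof}
The coefficients at $\al$ equal those at $\beta$ if $\al\subseteq\beta$, and those at $[d]$ otherwise. Setting $L_j=0$ for $j\notin\al$ shows that $(\mathrm H_\al)$ follows from the test at that larger index.

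It remains to identify $(\mathrm H_\es)$. If it fails, the proof of Lemma \ref{eig} gives a proper $A_\es$-invariant subspace containing $\im B_\es$, so $[A_\es,B_\es]$ is not controllable. If this pair is not controllable, there is an eigenvector $y$ of $A_\es^\top$ with $B_\es^\top y=0$, and $H=\operatorname{Re}(y\bar y^\top)$ violates $(\mathrm H_\es)$.
\end{proof}

\begin{remark}\label{rem+}
For \eqref{bs} and $\al=\{1\}$, we have $A_\al^L=A$ and $B_\al^L=(B,F+L_1)$. The equation $(B_\al^L)^\top H=0$ forces $L_1^\top HL_1=F^\top HF$, so it is enough to take $L_1=-F$. Thus $(\mathrm H_{\{1\}})$ requires $B^\top H\ne0$ for all nonzero positive-semidefinite eigenmatrices of $H\mapsto-HA-A^\top H+F^\top HF$. Condition $(\mathrm H_\es)$ is controllability of $[A+\bar A,(B+\bar B,F+\bar F)]$. Together they form the positive-time criterion of \cite{SYZ}.
\end{remark}

\section{Relationships among the Controllability Properties}\label{s5}

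We finish by determining which of the properties can hold together.

\begin{theorem}\label{regimes}
For every system \eqref{sys}, the properties among ANC, AC, ENC and EC that hold at time zero and at positive initial times are exactly those in one row of Table \ref{tab}. Every row is realized by a system \eqref{mf} with $d=1$ and $n\le2$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l|l}
Row&$t=0$&$t>0$&Example\\ \hline
1&none&none&$dX=0$\\
2&ANC&none&\eqref{ex} with $(a,b,c)=(0,0,1)$\\
3&ANC, AC&none&\eqref{ex} with $(a,b,c)=(1,0,1)$\\
4&ANC, ENC&none&\eqref{ex} with $(a,b,c)=(0,0,0)$\\
5&ANC, AC, ENC&none&product of rows 6 and 7\\
6&all four&none&\eqref{ex} with $(a,b,c)=(1,1,0)$\\
7&ANC, AC, ENC&ANC, AC, ENC&$dX=u\,ds$\\
8&all four&all four&$dX=u\,ds+v\,dW$
\end{tabular}
\caption{The eight possible combinations.}\label{tab}
\end{table}

\begin{proof}
EC implies AC and ENC, and each of these implies ANC. This leaves six possibilities at time zero. If $N$ is not full, no property holds at positive times, and we are in one of rows 1--6. If $N$ is full, then so is $R$, and \eqref{span} is automatic. Hence ANC, AC and ENC hold at every initial time. By Proposition \ref{EC}, we are in row 8 if \eqref{rank} holds and in row 7 otherwise.

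The scalar examples in rows 1, 7 and 8 are immediate: $N_\al=\{0\}$ for all $\al$ in the first, and $N$ is full in the other two. Next consider the scalar system with control $(u,v)$
\begin{equation}\label{ex}
dX=\E u\,ds+\big[a(v-\E v)+b\,\E v+c\,\E X\big]dW.
\end{equation}
Here $A_{\{1\}}=0$ and $B_{\{1\}}=0$, so $N_{\{1\}}=R_{\{1\}}=\{0\}$. Hence no property holds at positive times. Moreover $D_{\{1\}}=(0,a)$, $\Pi_N=\Pi_R=1$, and
$$
M_N(\lambda)=M_R(\lambda)=\begin{pmatrix}-\lambda&1&0\\ c&0&b\end{pmatrix}
$$
has rank $1+\rank(c,b)$ for every $\lambda$. By Theorem \ref{zero}, at time zero the system is always ANC, and
$$
\text{ENC}\iff b\ne0\text{ or }c=0,\qquad\text{AC}\iff a\ne0\text{ and }(b,c)\ne0,\qquad\text{EC}\iff ab\ne0.
$$
This gives rows 2, 3, 4 and 6. Finally, a product of two systems with separate controls and the same Brownian motion has a property exactly when both factors do. This gives row 5.
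\end{proof}

Row 3 has a simple explanation. In that example the mean of the diffusion coefficient is $\E X(s)$. The control can make this function approximate any element of $L^2(0,T)$. But $X(T)=0$ would require it to vanish identically, which is impossible when $X(0)\ne0$.

\begin{remark}\label{remLW}
Under \eqref{rank}, Proposition \ref{EC} leaves only rows 1, 6 and 8. For \eqref{bs} this is the dichotomy of \cite{SYZ}. Without mean-field terms, $N_\al$ does not depend on $\al$, so only rows 1, 7 and 8 remain. This is the classification of \cite{LW}.
\end{remark}

The last two examples show that the ingredients of the criteria are needed.

\begin{example}
The family $R$ cannot be replaced by $N$ in Theorem \ref{zero}(ii). Let $d=1$ and
$$
dX_1=u_1\,ds+\E X_1\,dW,\qquad dX_2=\E u_2\,ds+(X_1-\E X_1)dW.
$$
Then $N_{\{1\}}=\R\times\{0\}$. Since $C_{\{1\}}x=(0,x_1)^\top$, every $(x,u)\in\Gamma_{\{1\}}(N)$ has $x=0$, and so $R_{\{1\}}=\{0\}$. We have $B_\es=I_2$, $D_\es=0$ and $C_\es x=(x_1,0)^\top$. Thus $\Pi_NC_\es=0$, and both conditions of Theorem \ref{zero}(ii) would hold with $N$ in place of $R$. But $\Pi_RC_\es\ne0$, so the system is not ENC at time zero.
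\end{example}

\begin{example}
None of the $2^d$ tests in Theorem \ref{positive} can be dropped. Fix $\beta\subseteq[d]$ and consider the scalar system $dX=(u-Q_\beta u)ds$. It has $D_\al=0$ for all $\al$, $B_\beta=0$, and $B_\al=1$ for $\al\ne\beta$. Hence $(\mathrm H_\al)$ fails exactly for $\al=\beta$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AGW} M.~An, R.~Gao, and Y.~Wang, \emph{Minimal norm control problems for linear mean-field control systems}, arXiv:2610.17825.

\bibitem{BQT} R.~Buckdahn, M.~Quincampoix, and G.~Tessitore, \emph{A characterization of approximately controllable linear stochastic differential equations}, in Stochastic Partial Differential Equations and Applications VII, Chapman \& Hall/CRC (2006), pp.~53--60.

\bibitem{Douglas} R.~G.~Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc., 17 (1966), pp.~413--415.

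\bibitem{G08} D.~Goreac, \emph{A Kalman-type condition for stochastic approximate controllability}, C. R. Math. Acad. Sci. Paris, 346 (2008), pp.~183--188.

\bibitem{G14} D.~Goreac, \emph{Controllability properties of linear mean-field stochastic systems}, Stoch. Anal. Appl., 32 (2014), pp.~280--297.

\bibitem{GLZ} D.~Goreac, J.~Li, and X.~Zhang, \emph{Controllability concepts for mean-field dynamics with reduced-rank coefficients}, SIAM J. Control Optim., 64 (2026), pp.~2895--2916.

\bibitem{Hautus} M.~L.~J.~Hautus, \emph{Controllability and observability conditions of linear autonomous systems}, Nederl. Akad. Wetensch. Proc. Ser. A, 72 (1969), pp.~443--448.

\bibitem{Hoeffding} W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist., 19 (1948), pp.~293--325.

\bibitem{LR} G.~Lebeau and L.~Robbiano, \emph{Contr\^ole exact de l'\'equation de la chaleur}, Comm. Partial Differential Equations, 20 (1995), pp.~335--356.

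\bibitem{LW} Q.~L\"u and Y.~Wang, \emph{A unified Kalman-type classification of controllability for linear stochastic systems}, arXiv:2610.14975.

\bibitem{Miller} L.~Miller, \emph{A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst. Ser. B, 14 (2010), pp.~1465--1485.

\bibitem{Peng} S.~Peng, \emph{Backward stochastic differential equation and exact controllability of stochastic control systems}, Prog. Nat. Sci., 4 (1994), pp.~274--284.

\bibitem{Sun} J.~Sun, \emph{Hautus-type criteria for controllability and stabilizability of backward-structured stochastic systems}, arXiv:2605.28242.

\bibitem{SYZ} J.~Sun, L.~Yuan, and X.~Zuo, \emph{Exact controllability of backward-structured mean-field SDEs: Hautus criteria and initial-time dichotomy}, arXiv:2609.23072.

\bibitem{SYZ2} J.~Sun, L.~Yuan, and X.~Zuo, \emph{Stabilizability for mean-field stochastic linear systems}, arXiv:2612.42265.

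\bibitem{TSH} H.~L.~Trentelman, A.~A.~Stoorvogel, and M.~Hautus, \emph{Control Theory for Linear Systems}, Springer, London, 2001.

\bibitem{Yu} Z.~Yu, \emph{Controllability Gramian and Kalman rank condition for mean-field control systems}, ESAIM Control Optim. Calc. Var., 27 (2021): 30.

\end{thebibliography}
\end{document}
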